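# The Price of Mixing: Minimax Pure Exploration with Arm-Dependent Correlated Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to identify a safe and $\epsilon$-optimal mixture of $K$ Gaussian arms under $d$ unknown linear constraints. Each arm has its own known reward-cost covariance with normalised variances, and the instance has a known Slater margin $\zeta$. For $K\ge4$, for $\epsilon,\zeta,\delta$ below absolute constants, and for $d\le e^{K/\delta}$, we prove that the minimax sample complexity is of order
$$\frac{K\log(1/\delta)+W^2}{\epsilon^2\zeta^2}$$
for every such family of covariances. Here $W$ is the largest Gaussian width of a convex combination of the arms' cost covariances. For larger $d$, our bounds differ by a factor $O(\log\log d)$. The lower bound holds against fully adaptive sampling, and exhibits a cost that the characteristic time does not capture. We also construct an example where relabelling the constraints' noise separately for each arm multiplies the sample complexity by $\Omega(K)$.

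## 1. Introduction

In constrained pure exploration, an agent samples $K$ arms, each returning a noisy reward and $d$ noisy costs. It must then recommend a distribution over arms that satisfies every constraint and is nearly optimal. Das, Azize and Basu (2026) study this problem with correlated Gaussian feedback. They describe its characteristic time $T^\star$ and design an algorithm, PRUNE, that targets $T^\star\log(1/\delta)$ samples as $\delta\to0$.

**Motivation.** At a fixed confidence level, their guarantee depends heavily on $d$. In the workshop version, the stopping threshold contains a term of order $Kd$, and the non-asymptotic bound contains a factor $e^{Kd}$. Yet $d$ can be enormous. A trial may bound toxicity in every subgroup of a rich family, and a nonlinear convex constraint is an intersection of many linear ones. Such constraints are strongly correlated, and the correlation can change with the treatment. Their number is then a poor measure of their statistical cost.

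**Related Work.**

*Pure exploration under constraints.* Carlsson et al. (2024) treat known constraints, Lardy et al. (2025) treat single-arm answers under an unknown constraint, and Das and Basu (2026) use a Lagrangian relaxation. Poiani et al. (2026) develop the asymptotic theory for infinitely many answers. These works centre on the coefficient of $\log(1/\delta)$.

*Minimax rates.* Without constraints, the rate is $K\log(1/\delta)/\epsilon^2$ (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). The factor $\zeta^{-2}$ for exact feasibility appears in Vaswani et al. (2022). Pairing a bandit learner with a full-information learner is standard for constrained problems (Immorlica et al., 2022). For the underlying zero-sum game with bounded payoffs, this gives $(K\log(K/\delta)+\log d)/\epsilon^2$ samples (Haghtalab et al., 2022). Zhang et al. (2024) and Peng (2024) replace $\log d$ by a VC dimension, up to factors growing with $K$ and $1/\epsilon$. These results do not determine the rate for a given noise law.

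*Gaussian width.* Katz-Samuels et al. (2020) use Gaussian width to avoid union bounds in linear bandits. Maiti et al. (2026) prove a width lower bound for non-adaptive designs, and show that adaptive sampling can beat it. Information-theoretic descriptions of the width are given by Liu (2025) and Zadik (2026).

We ask: *given the covariances, how much must any adaptive algorithm pay for the constraints?*

**Contributions.**

1. **A lower bound for every covariance family (Theorem 1).** In the parameter range stated in the abstract, every adaptive algorithm needs $\Omega(W^2/(\epsilon\zeta)^2)$ samples on some instance, in addition to the usual term. The difficulty is that an algorithm can learn a few arms of its choice almost exactly. We handle this with a variational principle that limits what those arms reveal.

2. **Consequences (Corollaries 1 and 2).** We bound how far the remainder in a guarantee of the form $O(T^\star\log(1/\delta))+R$ can be reduced. We also show that the widths of the individual arms do not determine the sample complexity.

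3. **A matching algorithm (Theorem 2).** Given the covariances and $\zeta$, DRIP uses $O((K\log(1/\delta)+W^2)/(\epsilon\zeta)^2)$ samples for every $d$, with no further logarithmic factor.

## 2. Problem Formulation

An instance is a pair $\nu=(\mu,B)\in\mathbb R^K\times\mathbb R^{d\times K}$. Pulling arm $a$ returns $(\mu_a,B_a)+\xi_a$, with fresh noise $\xi_a\sim\mathcal N(0,\Sigma_a)$. Coordinate $0$ is the reward and coordinates $1,\dots,d$ are the costs.

A policy $p\in\triangle_K$ is *safe* if $Bp\le0$. Let $\mathrm{val}(\nu)$ be the largest reward of a safe policy. The correct answers are
$$\Pi(\nu,\epsilon)=\{p\in\triangle_K: Bp\le0,\ \mu^\top p\ge\mathrm{val}(\nu)-\epsilon\}.$$

**Assumption 1 (Noise).** The matrices $\Sigma_a\succeq0$ are known. All variances are at most $1$, and the first cost has variance $1$ on every arm.

This allows arbitrary correlation matrices, including arbitrary reward-cost correlations. The Gaussian model of Das et al. (2026) takes all $\Sigma_a$ equal.

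**Assumption 2 (Slater margin).** The instance lies in the class $\mathcal E_\zeta$ of instances admitting a policy $p_0$ with $Bp_0\le-\zeta\mathbf 1$ and $\mu^\top p_0\ge\mathrm{val}(\nu)-1$. The agent knows $\zeta$, but not $p_0$.

The reward condition is automatic when $\mu\in[0,1]^K$.

**Definition 1 (Minimax sample complexity).** An algorithm with stopping time $\tau$ and answer $\hat p$ is $\delta$-correct if $\mathbb P_\nu(\tau<\infty,\hat p\notin\Pi(\nu,\epsilon))\le\delta$ for all $\nu\in\mathcal E_\zeta$. We write $N^\star$ for the infimum of $\sup_{\nu\in\mathcal E_\zeta}\mathbb E_\nu[\tau]$ over such algorithms.

**Definition 2 (Mixture width).** For $n\in\mathbb R_+^K$ and independent $\xi_1,\dots,\xi_K$, let
$$w(n)=\mathbb E\max_{j\in[d]}\sum_{a=1}^K\sqrt{n_a}\,\xi_{a,j},\qquad W=\max_{\omega\in\triangle_K}w(\omega).$$

The function $w$ is nondecreasing by Jensen's inequality. It is also subadditive, and $w(tn)=\sqrt t\,w(n)$. Hence $w(n)\le W\sqrt{\|n\|_1}$. With $w_a=w(e_a)$, subadditivity and Cauchy–Schwarz give
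$$\max_a w_a^2\le W^2\le\min\Big\{\sum_a w_a^2,\ 2\log d\Big\}.\tag{1}$$

## 3. Fundamental Hardness at Fixed Confidence

### 3.1. Lower Bound

**Theorem 1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold, with $K\ge4$, $\epsilon\le10^{-5}$, $\zeta\le1/16$ and $\delta\le1/64$. Put $\ell=\log\big(2+\frac{\log d}{K+W^2}\big)$. Then
$$N^\star\ge\frac{c}{\epsilon^2\zeta^2}\left(K\log\frac1\delta+W^2\min\Big\{1,\frac{\log(1/\delta)}{\ell}\Big\}\right).$$
If also $\epsilon\zeta\le c/K^2$, the bound holds on the subclass with $\mu\in[0,1]^K$ and $B\in[-1,1]^{d\times K}$.

The minimum is at least $1/2$ whenever $\log d\le(K+W^2)/\delta$, and in particular when $d\le e^{K/\delta}$.

*Proof Sketch.* The full proof is in Appendices B and C.

1. *Forcing the mixture.* We use $K-1$ constraints to force the risky arms to be mixed in proportions $\omega$ with $w(\omega)\asymp W$. A correct answer then reveals the largest cost of this mixture over a known set $S$ of constraints.

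2. *Limiting what a few arms reveal.* We give the means a Gaussian prior and select a constraint $J$ with a large cost. The selection rule maximises this cost minus a penalty for the information it uses at each chaining scale. A set of arms with small $\omega$-mass has small width, by the definition of $W$. Optimality then forces such arms to reveal little about $J$ at most scales.

3. *Thinning.* We obtain $S$ by randomly thinning the chaining tree at the unrevealed scales. Typical means have a small cost on $S$, but their observations can be imitated by means with a large cost on $S$. The imitation must guess which scales are revealed, which is the source of $\ell$.

### 3.2. Consequences

Define the characteristic time as in the full version of Das et al. (2026):
$$T^\star(\nu)^{-1}=\sup_{p\in\Pi(\nu,\epsilon)}\ \sup_{\omega\in\triangle_K}\ \inf_{\nu':\,p\notin\Pi(\nu',\epsilon)}\ \sum_a\omega_a\mathrm{KL}(\nu_a\|\nu'_a).$$

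**Corollary 1 (The remainder term).** Take the setting of Theorem 1 with $d\le e^{K/\delta}$. If a $\delta$-correct algorithm satisfies $\mathbb E_\nu[\tau]\le C_1T^\star(\nu)\log(1/\delta)+R$ throughout $\mathcal E_\zeta$, then
$$R\ge\frac{cW^2/2-200\,C_1K\log(1/\delta)}{\epsilon^2\zeta^2}.$$

Thus, once $W^2$ exceeds a large multiple of $K\log(1/\delta)$, no change to the sampling or stopping rule of PRUNE can make the remainder negligible.

**Case study: relabelling the noise.** Index $d=r^K$ constraints by $j\in[r]^K$. Each pull draws a fresh $g\sim\mathcal N(0,I_r)$ and an independent standard Gaussian reward noise. In the *common* model, $\xi_{a,j}=g_{j_1}$. In the *relabelled* model, $\xi_{a,j}=g_{j_a}$. Every arm in both models has the same covariance up to a permutation of the constraints.

**Corollary 2 (A factor of $K$).** In the setting of Theorem 1, suppose $\log r\ge K\log(1/\delta)$. Then $N^\star=O(\log r/(\epsilon\zeta)^2)$ in the common model, whereas $N^\star=\Theta(K\log r/(\epsilon\zeta)^2)$ in the relabelled model.

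The two models attain $W^2=\max_aw_a^2$ and $W^2=\sum_aw_a^2$, respectively. Both corollaries are proved in Appendix E.

## 4. Algorithm Design: DRIP

DRIP (Dual Response with Infinitesimal Pulls) has three components.

**1. A penalised game.** Let $M\in\mathbb R^{(d+1)\times K}$ have entries
$$M_{0a}=-\tfrac\zeta3\mu_a,\qquad M_{ja}=\tfrac\zeta3(\epsilon-\mu_a)+\tfrac23B_{ja}\quad(j\ge1).$$
We minimise $h(Mp)$, where $h(x)=\max_jx_j$. A pull of arm $a$ gives the column $M_a$ plus Gaussian noise $\tilde\xi_a$ with known covariance and variances at most $1$. For $\tilde\xi(n)=\sum_a\sqrt{n_a}\,\tilde\xi_a$, the inequality $\max(0,x_1,\dots,x_d)\le\max_{j\ge1}x_j+|x_1|$ gives
$$\mathbb E\,h(\tilde\xi(n))\le(W+1)\sqrt{\|n\|_1}.\tag{2}$$

**2. Fractional pulls.** Join the partial sums of each arm's observations by independent Brownian bridges with the known covariance. This produces a Brownian motion with drift $M_a$, a form of Gaussian data fission (Leiner et al., 2025). To *read* an arm for time $u$ is to reveal its next increment of length $u$. Reading it for total time $t$ costs $\lceil t\rceil$ pulls.

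**3. Two learners.** The policy learner uses the square-root regulariser of Audibert and Bubeck (2009), with a bias as in Auer et al. (2002). The constraint learner simulates future noise, in the spirit of Rakhlin et al. (2012). Since the future allocation is unknown, it aggregates over upper envelopes of that allocation.

Set
$$\iota=\log\frac5\delta,\qquad T=\frac{324(W+9\sqrt{K\iota})^2}{\epsilon^2\zeta^2},$$
$$\eta=\sqrt{\frac{K\iota}T},\qquad\beta=\frac{\log(d+1)}{\sqrt T},\qquad\gamma=\sqrt{\frac{\iota}{4KT}}.$$
Let $h_\beta(x)=\beta^{-1}\log\sum_je^{\beta x_j}$ and $\mathcal G=\{N\in\frac TK\mathbb Z_{\ge0}^K:\|N\|_1\le2T\}$. Define
$$\Psi(x,n)=\frac1\eta\log\sum_{N\in\mathcal G,\ N\ge n}\exp\Big(\eta\,\mathbb E\,h_\beta\big(x+\tilde\xi(N-n)\big)\Big),$$
$$D(p,q)=\sum_a\frac{(\sqrt{p_a}-\sqrt{q_a})^2}{\sqrt{q_a}}.$$

**Algorithm 1: DRIP**

1. Pull each arm once. Let $\Lambda$ be the largest observed absolute entry of $M$, plus $\sqrt{2\log(10K(d+1)/\delta)}$.
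2. Choose a large integer $m$ as in Appendix D. Set $u=T/m$, $X_0=0$, $n_0=0$ and $p_1=\mathbf 1/K$.
3. For $i=1,\dots,m$:
   - Set $y_i=\nabla_x\Psi(X_{i-1},n_{i-1})$ and $v_{i,a}=p_{i,a}+1/K$.
   - Read each arm $a$ for time $up_{i,a}$. Add all these increments to $X_{i-1}$ to obtain $X_i$, and set $n_i=n_{i-1}+up_i$.
   - Read each arm $a$ for time $uv_{i,a}$, obtaining $Z_{i,a}$. Set $g_{i,a}=(\langle y_i,Z_{i,a}\rangle-\gamma u)/v_{i,a}$.
   - Set $p_{i+1}=\arg\min_{p\in\triangle_K}\{\langle p,g_i\rangle+\sqrt T\,D(p,p_i)\}$.
4. Recommend $\hat p=n_m/T$.

**Theorem 2 (Upper bound).** Under Assumption 1, for $\epsilon,\zeta\in(0,1]$ and $\delta\le1/2$, DRIP is $\delta$-correct on $\mathcal E_\zeta$ and makes at most $3T+2K$ pulls. Consequently, in the setting of Theorem 1 and when $\log d\le(K+W^2)/\delta$,
$$N^\star\asymp\frac{K\log(1/\delta)+W^2}{\epsilon^2\zeta^2},$$
with absolute constants.

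## 5. Discussions, Limitations, and Future Works

With a common covariance, the agent pays the squared width once, however many arms there are. With arm-dependent covariances, it pays for the widest mixture, which can cost as much as all the arms together.

Our bounds need not match when $\log d>(K+W^2)/\delta$. The gap there is at most of order $\log\log d/\log(1/\delta)$, and we do not know whether it is necessary.

The results are minimax, and do not replace instance-dependent asymptotic optimality. DRIP needs the covariances and $\zeta$, and we make no claim that it runs in polynomial time. Unknown covariances, non-Gaussian noise and general feature sets remain to be studied.

# Appendix

## A. Auxiliary Results

**Fact 1 (Gaussian concentration).** If $F$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2\sigma^2/2}$ for all $t$. Hence the expected maximum of $r$ such variables exceeds their largest mean by at most $\sigma\sqrt{2\log r}$.

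**Fact 2 (Majorising measure theorem; Talagrand, 2014, Theorem 2.4.1).** Let $(t_j)$ be a finite family of vectors and $G$ a standard Gaussian vector. There are nested partitions $(\mathcal A_k)_{k\ge0}$ of the index set, with $|\mathcal A_k|\le2^{2^k}$, such that for every $j$,
$$\sum_k2^{k/2}\operatorname{diam}\{t_i:i\in A_k(j)\}\le L_1\,\mathbb E\max_i\langle t_i,G\rangle.$$
Here $A_k(j)$ is the cell containing $j$, and $L_1$ is an absolute constant.

**Fact 3 (Change of measure; Kaufmann et al., 2016, Lemma 1).** Let $\nu,\nu'$ have mutually absolutely continuous arms, and let $\tau$ be almost surely finite. Let $N_a$ count the pulls of arm $a$. Every event $E$ determined at time $\tau$ satisfies
$$\sum_a\mathbb E_\nu[N_a]\,\mathrm{KL}(\nu_a\|\nu'_a)\ge\mathrm{kl}(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)).$$

## B. Hiding a Constraint from an Adaptive Sampler

In this appendix, $K\ge4$ and $W^2\ge C_0K$. We fix absolute constants in the order
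$$L=1+\sqrt2L_1,\qquad\lambda=\frac1{3000L},\qquad\alpha=\frac1{(40L)^2},\qquad\rho=\frac{\alpha\lambda}{10^5},$$
and finally take $C_0$ sufficiently large.

### B.1. The Probing Problem

Let $\omega^\star$ attain $W$, and relabel the arms so that $\omega^\star_K\le1/4$. Define $\omega\in\triangle_{K-1}$ by adding the same constant to each $\omega_a^\star/2$, $a<K$. Then $\omega_a\ge1/(2K)$. Deleting arm $K$ from $\omega^\star$ loses at most $W/2$ in width, so $w(\omega)\ge W/(2\sqrt2)$.

Write $\xi_{a,j}=\langle t_{j,a},g\rangle$ for $0\le j\le d$, where $g$ is standard Gaussian and $\|t_{j,a}\|\le1$. Set $t_j=(\sqrt{\omega_a}\,t_{j,a})_{a<K}$, so that $\|t_j\|\le1$. Let $G=(G_a)_{a<K}$ be standard Gaussian.

By (1), $d\ge e^{W^2/2}>K$. Reserve the last $K-1$ constraints, and let $\mathcal J$ contain the others. Put $f(x)=\max_{j\in\mathcal J}\langle t_j,x\rangle$. Removing the reserved constraints lowers the maximum by at most $\max_{j\in[d]\setminus\mathcal J}\langle t_j-t_1,G\rangle_+$, whose mean is at most $2\sqrt{2\log K}$. Thus
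$$W/3\le\mathbb Ef(G)\le W.\tag{3}$$

Call $G$ *regular* if $|\langle t_j,G\rangle|\le2W$ and $|\langle t_{j,a},G_a\rangle|\le2W$ for all $0\le j\le d$ and $a<K$. By Fact 1, this fails with probability at most $4Ke^{-W^2/2}\le0.01$.

For $S\subseteq\mathcal J$ and regular $G$, call the pair $(S,G)$

- *low* if $\langle t_j,G\rangle\le W/10$ for every $j\in S$;
- *high* if $\langle t_j,G\rangle\ge W/5$ for some $j\in S$.

A *prober* is a randomised procedure that receives $S$ and $Y=\rho G+\sqrt{1-\rho^2}\,Z$, where $Z$ is an independent standard Gaussian vector. It may adaptively *open* arms, learning $G_a$ exactly. The opened set $O$ must satisfy $\sum_{a\in O}\omega_a\le\rho^2$. The prober then accepts or rejects.

**Lemma 1 (Hiding).** If a prober accepts every low pair with probability at least $1/2$, then the supremum of its acceptance probabilities over high pairs is at least $W^2/(30\log d)$.

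The proof compares two priors, as is usual in functional estimation (Lepski et al., 1999). Its last step combines soft covering (Han and Verdú, 1993) with the second-moment method for tree percolation (Lyons, 1992).

### B.2. Proof of Lemma 1

**Step 1: The chaining tree.** Let $k_0=\lfloor\log_2W^2\rfloor$, and let $k_1$ be the least $k\ge k_0$ with $2^{2^k}\ge d$. All levels below range from $k_0$ to $k_1$. Using (1) when $k_1=k_0$, we have
$$2^{k_1-k_0+1}\le\frac{12\log d}{W^2}.\tag{4}$$

Apply Fact 2 to $(t_j)_{j\in\mathcal J}$, and replace $\mathcal A_{k_1}$ by the partition into singletons. Choose a representative vector in each cell. For $A\in\mathcal A_k$, let $u_A$ be its representative minus that of its parent, taking the parent's representative to be $0$ at level $k_0$. Put $r(A)=2^{k/2}\|u_A\|$. Then every $j\in\mathcal J$ satisfies
$$t_j=\sum_ku_{A_k(j)},\qquad\sum_kr(A_k(j))\le LW.\tag{5}$$

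**Step 2: Selecting a constraint with little information.** Consider any random index $J\in\mathcal J$ coupled with $G$, and let $\pi$ be its law. For a random variable $X$, define
$$I(A;X)=\pi(A)\,\mathrm{KL}(P_{X\mid J\in A}\|P_X),\qquad\mathrm{Pen}(X)=\sum_k\sum_{A\in\mathcal A_k}2^{-k}r(A)\,I(A;X).$$
Cells with $\pi(A)=0$ are omitted. Fix a coupling that maximises
$$\mathbb E\langle t_J,G\rangle-\lambda\,\mathrm{Pen}(G)\tag{6}$$
up to an additive error $\rho W$.

For every coupling and every $A\in\mathcal A_k$,
$$I(A;G)\le\pi(A)\log\frac1{\pi(A)}\le2^{k+1}\big(\pi(A)+e^{-2^{k+1}}\big).$$
By (5), this gives $\mathrm{Pen}(G)\le2LW+2LW\sum_ke^{-2^k}\le3LW$. Comparing our coupling with the one where $J$ attains $f(G)$ yields
$$\mathbb E[f(G)-\langle t_J,G\rangle]\le(3\lambda L+\rho)W\le0.002\,W.$$

Call $(j,G)$ *good* if $G$ is regular and $\langle t_j,G\rangle\ge W/5$. By (3) and Fact 1, $f(G)\ge0.3W$ with probability at least $0.99$. By Markov's inequality, $f(G)-\langle t_J,G\rangle\le W/10$ with probability at least $0.98$. Therefore
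$$\mathbb P\big((J,G)\text{ is good}\big)\ge0.96.\tag{7}$$

**Step 3: Every prober reveals few scales.** Take $Z$ independent of $(G,J)$. For a fixed set $O$, write $V_O=(Y,G_O)$. Say that $V_O$ *reveals* $A\in\mathcal A_k$ if
$$\mathbb P(J\in A\mid V_O)>e^{\alpha2^k}\pi(A).$$
Fix $S$ and the prober's random seed. Let $\mathbf O$ be the set it opens, and let $V=(\mathbf O,V_{\mathbf O})$. We claim that
$$\mathbb P\Big(\sum_{k:\ V_{\mathbf O}\text{ reveals }A_k(J)}r(A_k(J))>\frac W{100}\Big)\le0.01.\tag{8}$$

Put $U=\sqrt{1-\rho^2}\,G-\rho Z$. Then $U$ is standard Gaussian and independent of $Y$. Given $Y$, opening arm $a$ is equivalent to reading $U_a$.

Let $G'$ be a fresh standard Gaussian vector, and let $\tilde G$ equal $G'$ on $\mathbf O$ and $U$ elsewhere. The event $\{\mathbf O=O\}$ is determined by $(Y,U_O)$. Hence $\tilde G$ is standard Gaussian and independent of $V$.

Relative entropy with respect to a product measure is superadditive. Together with data processing, this gives
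$$I(A;V)+I(A;\tilde G)\le I(A;(V,\tilde G))\le I(A;G).$$
The pair $(\tilde G,J)$ is a competing coupling in (6). Thus
$$\lambda\,\mathrm{Pen}(V)\le\lambda\big(\mathrm{Pen}(G)-\mathrm{Pen}(\tilde G)\big)\le\rho W+\mathbb Ef(G-\tilde G).$$

Write $G-\tilde G=(G-U)+(U-G')_{\mathbf O}$, where the subscript sets the other blocks to zero. The entries of $G-U$ are i.i.d. with variance at most $2\rho^2$, so $\mathbb Ef(G-U)\le\sqrt2\rho W$.

For each permitted set $O$, the variable $f((U-G')_O)$ has mean at most $\sqrt2\,w(\omega\mathbf 1_O)\le\sqrt2\rho W$. This uses the fact that $W$ is a maximum over all mixtures. The variable is also a $\sqrt2\rho$-Lipschitz function of $(U,G')$. Applying Fact 1 to at most $2^K$ sets gives
$$\lambda\,\mathrm{Pen}(V)\le\rho W+2\sqrt2\rho W+2\rho\sqrt{K\log2}\le5\rho W.$$

Let $i_A=\log(\mathbb P(J\in A\mid V)/\pi(A))$. On $\{\mathbf O=O\}$, this posterior probability equals $\mathbb P(J\in A\mid V_O)$. We have
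$$I(A;V)=\mathbb E[\mathbf 1_{J\in A}\,i_A],\qquad\mathbb E[\mathbf 1_{J\in A}(i_A)_-]=\pi(A)\,\mathbb E[e^{i_A}(i_A)_-]\le\pi(A).$$
Therefore
$$\mathbb P(J\in A,\ i_A>\alpha2^k)\le\frac{I(A;V)+\pi(A)}{\alpha2^k}.$$
By (5), the sum in (8) has expectation at most $\alpha^{-1}(5\rho/\lambda+2^{-k_0}L)W$. This is at most $10^{-4}W$ for large $C_0$. Markov's inequality proves (8).

**Step 4: The random set.** Form a rooted tree whose level-$k$ nodes are the pairs $(A,e)$ with $A\in\mathcal A_k$, $\pi(A)>0$ and $e\in\{0,1\}^{\{k_0,\dots,k\}}$. The parent of a node is obtained by taking the parent cell and dropping the last bit. The level-$k_0$ nodes are attached to the root. We write leaves as $(j,e)$.

A level-$k$ node $v=(A,e)$ is *marked* if $e_k=1$, and we then set $b(v)=e^{2\alpha2^k}\pi(A)$. For any node $v$, let $q(v)$ be the minimum of $1$ and the values $b$ at marked nodes on the path from the root to $v$, inclusive.

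Independently of $(G,J,Z)$, keep each edge into a node $v$ independently with probability $q(v)/q(\mathrm{parent}(v))$. A node *survives* if it remains connected to the root, which has probability $q(v)$.

Call a leaf $(j,e)$ *light* if $\sum_{k:e_k=0}r(A_k(j))\le W/100$. Define
$$S=\{j:\text{ some light leaf }(j,e)\text{ survives}\}.$$

By a union bound, every cell satisfies $\langle u_A,G\rangle\le2r(A)$, except with probability $\sum_ke^{-2^k}$.

The expected number of surviving marked nodes at level $k$ is at most $2^ke^{2\alpha2^k}$. Hence all their cells satisfy $\langle u_A,G\rangle\le3\sqrt\alpha\,r(A)$, except with probability $\sum_k2^ke^{-2.5\alpha2^k}$.

These two failure probabilities sum to at most $0.01$ for large $C_0$. Outside them, (5) gives, for every $j\in S$,
$$\langle t_j,G\rangle\le W/50+3\sqrt\alpha LW\le W/10.$$
Thus $(S,G)$ is low with probability at least $0.98$. If $E$ is the event that the prober accepts, then
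$$\mathbb P(E)\ge0.49.\tag{9}$$

**Step 5: Imitation by high pairs.** For a leaf $v$, let $\chi(v)=\mathbf 1\{v\text{ survives}\}/q(v)$. Define
$$\phi=\sum_{(j,e)\text{ light}}\chi(j,e)\,\mathbb P(J=j\mid G)\,\mathbf 1\{(j,G)\text{ is good}\}.$$
If $\phi>0$, then $(S,G)$ is high. By (4), $\mathbb E\phi\le12\log d/W^2$. Since $\phi$ depends only on $G$ and the percolation, it suffices to prove $\mathbb E[\phi\mathbf 1_E]\ge0.4$.

Fix $O$. Let $e(j,V_O)$ have a zero exactly at the levels where $V_O$ reveals $A_k(j)$. Give the leaves the weights
$$Q_O(j,e)=\mathbb P(J=j,\ (J,G)\text{ is good}\mid V_O)\ \mathbf 1\{e=e(j,V_O),\ (j,e)\text{ is light}\}.$$
Their sum is at most $1$. For an internal node $v$, let $Q_O(v)$ be the total weight below it. A marked level-$k$ node $v=(A,e)$ has positive weight only if $A$ is unrevealed. Hence $Q_O(v)\le e^{-\alpha2^k}b(v)$ at every marked level-$k$ node.

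If two leaves $v,v'$ have last common ancestor $z$, then $\mathrm{Cov}(\chi(v),\chi(v'))=1/q(z)-1$. This is at most the sum of $1/b$ over their common marked ancestors, counting a node as its own ancestor. Consequently,
$$\mathrm{Var}\Big(\sum_{v\text{ leaf}}Q_O(v)\chi(v)\ \Big|\ V_O\Big)\le\sum_{z\text{ marked}}\frac{Q_O(z)^2}{b(z)}\le\sum_ke^{-\alpha2^k}.\tag{10}$$

Let $\mathcal R$ denote the percolation and the prober's seed. The event $E_O=E\cap\{\mathbf O=O\}$ is determined by $(\mathcal R,V_O)$. Also,
$$\mathbb E[\phi\mid\mathcal R,V_O]\ge\sum_{v\text{ leaf}}Q_O(v)\chi(v).$$
Summing over $O$, and using $\mathbb E\chi(v)=1$ and (10), we obtain
$$\mathbb E[\phi\mathbf 1_E]\ge\sum_O\mathbb E\Big[\mathbf 1_{E_O}\sum_{v\text{ leaf}}Q_O(v)\Big]-2^K\Big(\sum_ke^{-\alpha2^k}\Big)^{1/2}.$$

The first term is the probability that the prober accepts, $(J,G)$ is good, and $(J,e(J,V_{\mathbf O}))$ is light. Since $\mathcal R$ is independent of $(G,J,Z)$, (8) applies conditionally on $\mathcal R$. By (7)–(9), the first term is at least $0.44$.

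The second term is at most $0.01$ for large $C_0$, because $2^{k_0}>C_0K/2$. This proves the lemma. $\square$

## C. Proof of Theorem 1

Fix a $\delta$-correct algorithm with $\sup_{\nu\in\mathcal E_\zeta}\mathbb E_\nu[\tau]=N<\infty$.

### C.1. The Confidence Term

Consider the following instance $\nu$.

- Arm $1$ has reward $1/4$ and all costs $-\zeta$.
- Arm $2$ has reward $3/4$, first cost $\zeta$, and other costs $-\zeta$.
- All other arms have reward $1/2$ and zero costs.

For $a\ge3$, obtain $\nu^a$ by subtracting from arm $a$'s mean $\Delta=100\epsilon\zeta$ times the column of $\Sigma_a$ belonging to the first cost. That cost falls by $\Delta$, every other coordinate moves by at most $\Delta$, and the divergence per pull is $\Delta^2/2$. All these instances lie in $\mathcal E_\zeta$ and in its bounded subclass.

Under $\nu^a$, the policy $(\zeta e_a+\Delta e_2)/(\zeta+\Delta)$ is safe. Its reward is at least
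$$\frac12+\frac{\Delta(1/4-\zeta)}{\zeta+\Delta}\ge\frac12+18\epsilon.$$
Any safe $p$ satisfies $\zeta(p_2-p_1)\le\Delta p_a$. Its reward is therefore at most $1/2+100\epsilon(1/4+\zeta)p_a$, which is at most $1/2+16\epsilon$ if $p_a\le1/2$. Thus every correct answer under $\nu^a$ has $p_a>1/2$.

The events $\{\hat p_a>1/2\}$ are disjoint. So for at least $K-3$ arms $a\ge3$, this event has probability at most $1/2$ under $\nu$. For those arms, Fact 3 gives $\mathbb E_\nu[N_a]\ge\Delta^{-2}\log(1/(4\delta))$. Hence
$$N\ge c'K\log(1/\delta)/(\epsilon\zeta)^2$$
for an absolute constant $c'>0$. This proves the theorem when $W^2<C_0K$.

### C.2. The Width Term

Assume $W^2\ge C_0K$, and use the notation of Appendix B.1.

**Step 1: The instances.** Set
$$\Delta=1000\epsilon\zeta,\qquad\kappa=\frac\Delta W,\qquad H=3\sqrt K\Delta,\qquad F=\frac{2KH(H+2\Delta)}{\epsilon\zeta}.$$
Denote the reserved constraints by $j_1,\dots,j_{K-1}$. Given $S$ and a regular $G$, let $\theta_a=\kappa G_a/\sqrt{\omega_a}$.

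Arm $K$ has reward $0$ and all costs $-\zeta$. For $a<K$, coordinate $j$ has mean $b_{ja}+\langle t_{j,a},\theta_a\rangle$, where
$$b_{ja}=\begin{cases}1/2,&j=0,\\ \zeta,&j\in S,\\ 0,&j\in\mathcal J\setminus S,\\ \zeta-2\Delta+F(\omega_i-\mathbf 1_{a=i}),&j=j_i.\end{cases}$$
Regularity gives $|\langle t_{j,a},\theta_a\rangle|\le H$ and $\kappa|\langle t_j,G\rangle|\le2\Delta$. Since $F+H=O(K^2\epsilon\zeta)$, the means lie in the bounded ranges of Theorem 1 when $\epsilon\zeta\le c/K^2$.

For a policy $p$, write $x=1-p_K$, $s=1-2x$ and $z_a=p_a-x\omega_a$ for $a<K$. Then $\sum_az_a=0$, and
$$\Big|\sum_{a<K}p_a\langle t_{j,a},\theta_a\rangle-x\kappa\langle t_j,G\rangle\Big|\le H\|z\|_1.\tag{11}$$
If $p$ is safe, constraint $j_i$ gives $-Fz_i\le\zeta s_++2\Delta+H$. Summing the negative parts of $z$ yields
$$H\|z\|_1\le\epsilon\zeta\Big(1+\frac{\zeta s_+}{H+2\Delta}\Big)\le\zeta\Big(\epsilon+\frac{s_+}{100}\Big).\tag{12}$$

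Let $\bar\mu=1/2+\kappa\langle t_0,G\rangle\in[0.48,0.52]$. By (11) and (12), a safe policy has reward at most $x\bar\mu+\epsilon+s_+/100\le1$. Thus the instance lies in $\mathcal E_\zeta$, with $p_0=e_K$.

**Step 2: Correct answers separate low pairs from high pairs.** Suppose $(S,G)$ is low. Then $\kappa\langle t_j,G\rangle\le100\epsilon\zeta$ on $S$, so the policy with $z=0$ and $s=50\epsilon$ is safe. Its reward is $\bar\mu(1-50\epsilon)/2$. Comparing rewards, a correct answer with $s\ge50\epsilon$ satisfies
$$0.24(s-50\epsilon)\le2\epsilon+s/100.$$
Hence every correct answer has $s\le70\epsilon$.

Suppose $(S,G)$ is high. Then some $j\in S$ has $\kappa\langle t_j,G\rangle\ge200\epsilon\zeta$. A safe policy with $s\le70\epsilon$ would have $x\ge0.49$. By (11) and (12), it would satisfy
$$(Bp)_j\ge\epsilon\zeta(-70+98-1.7)>0,$$
a contradiction. Hence every correct answer has $s>70\epsilon$.

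**Step 3: Building a prober.** Let
$$m=1+\left\lfloor\frac{3\log(30\log d/W^2)}{\log(1/\delta)}\right\rfloor\le1+\frac{21\,\ell}{\log(1/\delta)}.$$
Run $m$ independent copies of the algorithm. Reject immediately if they request more than $4mN$ pulls in total. Otherwise, accept if a strict majority of the answers have $s\le70\epsilon$.

At least half of the copies err with probability at most $(4\delta)^{m/2}\le\delta^{m/3}\le1/4$. By Markov's inequality, the budget is exceeded with probability at most $1/4$. So this test accepts every low pair with probability at least $1/2$. It accepts every high pair with probability at most $\delta^{m/3}<W^2/(30\log d)$.

Suppose $4mN\le\rho^4/\kappa^2$. We show that a prober can run the test.

Given $S$, a pull of arm $a<K$ can be generated from a sample of $\mathcal N(\theta_a,I)$, and arm $K$ is known. The vector $\kappa Y_a/(\rho\sqrt{\omega_a})$ has law $\mathcal N(\theta_a,I/s_a)$, where
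$$s_a=\frac{\rho^2\omega_a}{\kappa^2(1-\rho^2)}.$$
By sufficiency of the Gaussian sample mean, the prober can use it to generate $\lfloor s_a\rfloor$ independent samples of $\mathcal N(\theta_a,I)$. If another sample is requested, the prober opens arm $a$ and generates it directly.

Every opened arm receives more than $s_a$ pulls. So the opened set satisfies $\sum_{a\in O}s_a\le\rho^4/\kappa^2$, and hence $\sum_{a\in O}\omega_a\le\rho^2$.

This contradicts Lemma 1. Therefore
$$N>\frac{\rho^4}{4m\kappa^2}=\frac{\rho^4W^2}{4\cdot10^6\,m\,\epsilon^2\zeta^2}.$$
Combining this with Appendix C.1 proves Theorem 1. $\square$

## D. Proof of Theorem 2

The total reading time is $3T$, so DRIP makes at most $3T+2K$ pulls. Each reading length is determined by earlier reads. By the Markov property, each new increment therefore has the stated Gaussian law conditionally on the past, independently across arms.

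With probability at least $1-\delta/5$, all entries of $M$ are bounded by $\Lambda$ in absolute value. We condition on initial pulls for which this holds. Below, "large $m$" depends only on $K,d,T,\Lambda,\delta$, all of which the agent knows.

**Step 1: Reduction to the game.** Let $\mathrm{cost}(p)=\max_j(Bp)_j$. Mixing $p$ and $p_0$ in the ratio $\zeta:\mathrm{cost}(p)_+$ gives a safe policy. Hence
$$\mu^\top p\le\mathrm{val}(\nu)+\mathrm{cost}(p)_+/\zeta.\tag{13}$$
The game's objective satisfies
$$\frac3\zeta h(Mp)=-\mu^\top p+\Big(\epsilon+\frac2\zeta\mathrm{cost}(p)\Big)_+.$$
Let $p^\star$ be a safe optimal policy, and let $p'=(1-\epsilon/2)p^\star+(\epsilon/2)p_0$. At $p'$, the displayed quantity is at most $-\mathrm{val}(\nu)+\epsilon/2$.

At any incorrect answer, it exceeds $-\mathrm{val}(\nu)+\epsilon$. This is immediate if the reward is too small, and follows from (13) if the policy is unsafe. It therefore suffices to minimise $h(Mp)$ within $\epsilon\zeta/6$.

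**Step 2: The constraint learner.** We have $|\mathcal G|=\binom{3K}K\le e^{2K}$. Every $n\ge0$ with $\|n\|_1\le T$ is dominated by an element of $\mathcal G$. Thus Jensen's inequality and (2) give
$$\Psi(x,n)\ge h(x),\qquad\Psi(0,0)\le(W+1)\sqrt{2T}+\sqrt T+2K/\eta.$$
The gradient of $\Psi$ in $x$ is a probability vector. Its second derivative in a direction $b$ is at most $(\beta+\eta)\|b\|_\infty^2$.

Conditionally on the past, $X_i-X_{i-1}$ has the law of $uMp_i+\tilde\xi(up_i)$. For $N\ge n_i$, the function $x\mapsto\mathbb Eh_\beta(x+\tilde\xi(N-n_i))$ is $1$-Lipschitz in the supremum norm. Averaging it over the new noise replaces $N-n_i$ by $N-n_{i-1}$. Applying Fact 1 to each term of $e^{\eta\Psi}$ gives
$$\mathbb E\big[e^{\eta\Psi(X_i,n_i)}\mid\text{past}\big]\le\exp\Big(\eta\Psi(X_{i-1}+uMp_i,n_{i-1})+\frac{\eta^2u}2\Big).$$
Moreover,
$$\Psi(X_{i-1}+uMp_i,n_{i-1})\le\Psi(X_{i-1},n_{i-1})+u\langle y_i,Mp_i\rangle+\tfrac12(\beta+\eta)u^2\Lambda^2.$$
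For large $m$, the last terms sum to at most $\sqrt T/2$. Iterating and applying Markov's inequality shows that, with probability at least $1-e^{-\iota}$,
$$h(X_m)\le u\sum_i\langle y_i,Mp_i\rangle+(W+1)\sqrt{2T}+5\sqrt{K\iota T}.$$

The same argument applies to the driftless process $Mn_i-X_i$, without the sum on the right. Since $h$ is subadditive, with probability at least $1-2e^{-\iota}$,
$$T\,h(M\hat p)\le u\sum_i\langle y_i,Mp_i\rangle+3(W+1)\sqrt T+10\sqrt{K\iota T}.\tag{14}$$

**Step 3: The policy learner.** Let $p^\circ$ minimise $h(Mp)$. We can write
$$g_{i,a}=u\langle y_i,M_a\rangle+\sqrt{u/v_{i,a}}\,\varepsilon_{i,a}-\gamma u/v_{i,a}.$$
Conditionally on the past, the $\varepsilon_{i,a}$ are independent centred Gaussians with variances at most $1$.

The function $D$ is the Bregman divergence of $-2\sum_a\sqrt{p_a}$, and $D(p^\circ,p_1)\le2\sqrt K$. The iterates have positive coordinates, and optimality of $p_{i+1}$ gives
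$$\frac{\langle p_i-p^\circ,g_i\rangle}{\sqrt T}\le D(p^\circ,p_i)-D(p^\circ,p_{i+1})+\Big[\frac{\langle p_i-p_{i+1},g_i\rangle}{\sqrt T}-D(p_{i+1},p_i)\Big].$$
Put $b_a=\sqrt{p_{i,a}/T}\,g_{i,a}$ and $\sqrt{p_{i+1,a}}=(1+z_a)\sqrt{p_{i,a}}$. If every $b_a\ge-1/2$, the bracket equals
$$\sum_a\sqrt{p_{i,a}}\big(-2b_az_a-(1+b_a)z_a^2\big)\le2\sum_a\sqrt{p_{i,a}}\,b_a^2.$$

For large $m$, a Gaussian union bound and Chebyshev's inequality for martingales show that, with probability at least $1-\delta/5$,
$$\max_{i,a}|\varepsilon_{i,a}|\le\frac{\sqrt m}4,\qquad\sum_{i,a}\sqrt{p_{i,a}}\,\varepsilon_{i,a}^2\le2m\sqrt K.$$
On this event, again for large $m$,
$$|b_a|\le\frac14+\frac{u(\Lambda+\gamma K)}{\sqrt T}\le\frac12,$$
$$\sum_{i,a}p_{i,a}^{3/2}g_{i,a}^2\le4T\sqrt K+2Tu(\Lambda+\gamma K)^2\le5T\sqrt K.$$
Summing over $i$ gives $\sum_i\langle p_i-p^\circ,g_i\rangle\le12\sqrt{KT}$.

The martingale $Q=\sum_{i,a}(p_a^\circ-p_{i,a})\sqrt{u/v_{i,a}}\,\varepsilon_{i,a}$ has conditionally Gaussian increments. Its predictable variance is at most $u\sum_{i,a}(p_a^\circ+p_{i,a})/v_{i,a}$. The exponential supermartingale with parameter $2\gamma$ shows that, with probability at least $1-e^{-\iota}$,
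$$Q\le\gamma u\sum_{i,a}\frac{p_a^\circ+p_{i,a}}{v_{i,a}}+\frac\iota{2\gamma}.$$
The terms in $p^\circ$ cancel against the bias in $g_i$. Therefore
$$\begin{aligned}u\sum_i\langle y_i,M(p_i-p^\circ)\rangle&=\sum_i\langle p_i-p^\circ,g_i\rangle+Q+\gamma u\sum_{i,a}\frac{p_{i,a}-p_a^\circ}{v_{i,a}}\\&\le12\sqrt{KT}+2\gamma KT+\frac\iota{2\gamma}\le14\sqrt{K\iota T}.\end{aligned}\tag{15}$$

**Step 4: Conclusion.** Each $y_i$ is a probability vector, so $\langle y_i,Mp^\circ\rangle\le h(Mp^\circ)$. By (14) and (15),
$$h(M\hat p)-h(Mp^\circ)\le\frac{3W+27\sqrt{K\iota}}{\sqrt T}=\frac{\epsilon\zeta}6.$$
The five failure probabilities sum to at most $\delta$. Step 1 completes the proof. $\square$

## E. Proofs of the Corollaries

**Corollary 1.** Let $\nu\in\mathcal E_\zeta$, and take $p'$ from Appendix D. Suppose every mean of $\nu'$ is within $\epsilon\zeta/10$ of the corresponding mean of $\nu$. Then $p'$ is safe for $\nu'$. By (13), its suboptimality under $\nu'$ is at most
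$$\epsilon/2+\epsilon/10+\epsilon\zeta/5\le\epsilon.$$
Thus every alternative to $p'$ moves some mean by more than $\epsilon\zeta/10$. The divergence on that arm is at least $\epsilon^2\zeta^2/200$. The uniform allocation gives $T^\star(\nu)\le200K/(\epsilon\zeta)^2$, and Theorem 1 yields the claim. $\square$

**Corollary 2.** Let $\bar w=\mathbb E\max_{i\le r}g_i\asymp\sqrt{\log r}$. In the common model, $W=\bar w$, and Theorem 2 applies.

In the relabelled model, the maximum over $j\in[r]^K$ separates across arms. Hence $w(n)=\bar w\sum_a\sqrt{n_a}$ and $W^2=K\bar w^2\asymp\log d$. In particular $\ell=O(1)$, so Theorems 1 and 2 match for every $\delta\le1/64$. $\square$
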